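# WHAT ELICITED PREFERENCES ARE WORTH: MINIMAX RATES FOR BLACK-BOX OPTIMIZATION WITH WRONG AND MISSING COMPARISONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an objective is expensive to evaluate, it is attractive to first collect cheap pairwise preferences, for example from a large language model (LLM). The quality of such data is reported as accuracy and coverage, but existing guarantees do not convert these numbers into evaluations saved. This paper gives the conversion. We consider the unit ball of a Matérn RKHS of any smoothness $\nu$ in any dimension $d$, together with $M$ random pairs, of which an adversary may mislabel $E$ and leave $Z$ unlabeled. We determine the minimax number of noisy or noiseless evaluations needed to find an $\varepsilon$-optimal point. The bounds match up to logarithmic factors and an additive term whose exponent is bounded independently of $d$. For $\nu\le1$, a problem that needs $K_0=\varepsilon^{-d/\nu}$ design points without preferences needs about $\min\{K_0,\ K_0^2(E+1)/M+K_0\sqrt{Z/M}\}$ with them. The law changes at $\nu=1$ and again at $\nu=2$. For smooth objectives it has five regimes, including a plateau on which greater accuracy brings no benefit. The upper bound requires no transitivity, no link function and no knowledge of the accuracy. The lower bound persists under unlimited adaptive access to the comparator.

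## 1 INTRODUCTION

In black-box optimization (BBO), the cost of a method is the number of simulations or experiments it runs. Without side information, this cost is well understood. For the Matérn class it is of order $\varepsilon^{-d/\nu}(1+\sigma^2/\varepsilon^2)$ up to logarithms, where $\sigma^2$ is the noise variance (Bull, 2011; Scarlett et al., 2017; Vakili et al., 2021).

Anonymous (2027) proposes to reduce this cost with preferences gathered before the first evaluation. An LLM writes a comparison program, the program labels 30,000 random pairs, and the labels are turned into a Gaussian-process prior. Across six benchmarks, the program answers between 61.9% and 85.1% of the pairs, with accuracy between 60.7% and 99.8%. The gains are largest at small budgets.

The accompanying theory does not connect these measurements to the gains. It compares two regret upper bounds under a condition on unknown objective values, and its authors note that pairwise accuracy does not verify that condition. Its result on corrupted labels concerns the prior and has no stated consequence for regret. The underlying question is therefore open: **how many evaluations does a preference dataset of given size, accuracy and coverage save?**

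The difficulty is that accuracy is an average over the domain, whereas optimization depends on a very small part of it. A program errs systematically, and all its errors may lie near the optimum. Following the induced ranking is thus unreliable, and a fit with small average error gives no direct control at the optimum.

We instead measure the objective on a few random cells and use the preferences to carry these measurements to the other cells. The analysis rests on a conflict between competing explanations. Suppose many cells could each be lower than they really are. Take a comparison between two of them at points of nearly equal value. Whichever way it is labeled, it contradicts one of the two explanations. Counting these comparisons turns the statistical problem into a geometric one: how many near-optimal cells of a given steepness can a smooth function have?

Our contributions are as follows.

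- **The minimax value of a preference dataset.** Theorem 1 gives upper and lower bounds in terms of $(M,E,Z)$ for every smoothness, dimension and noise level. To our knowledge it is new even for error-free labels. It identifies the budget at which the benefit ends and the exchange rate between errors and abstentions.
- **An algorithm for arbitrary errors.** The labels may be cyclic and adversarial. The algorithm's cost adapts to the objective (Theorem 2), and not knowing the error count costs only logarithmic factors (Proposition 2).
- **Optimality of random elicitation.** For a comparison program with error probability $\alpha$, just $\lceil1/\alpha\rceil$ random pairs attain the worst-case rate available with unlimited adaptive access (Proposition 1).

## 2 PROBLEM SETUP

We minimize an unknown function $f$ on $\mathcal X=[0,1]^d$, with minimum $f^\star$. Evaluating $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$ is known. A point $x$ is *$\varepsilon$-optimal* if $f(x)\le f^\star+\varepsilon$.

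Before any evaluation, the learner receives $M\ge1$ labeled pairs $(x_i,y_i,s_i)$. The pairs are independent and uniform on $\mathcal X^2$. The label $s_i=+1$ claims that $f(x_i)\le f(y_i)$, the label $-1$ claims that $f(x_i)\ge f(y_i)$, and $0$ is an abstention.

An adversary who sees $f$ and all the pairs chooses the labels. It may make at most $E$ false claims and at most $Z$ abstentions. We write

$$\alpha=\frac{E+1}{M},\qquad \beta=\frac ZM .$$

Let $N^\star(\varepsilon)$ be the smallest evaluation budget with which some adaptive, randomized learner returns an $\varepsilon$-optimal point with probability at least $3/4$. This must hold for every adversary and every $f$ satisfying Assumption 1 below.

Positive constants $c,C$ depend only on $d$ and the kernel, and may change from line to line. Subscripted constants are fixed. Throughout, $\varepsilon$ is smaller than a constant of this kind. We write $\|g\|_Q=\sup_Q|g|$ and $\operatorname{osc}_Qg=\sup_Qg-\inf_Qg$.

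## 3 METHOD

The algorithm takes as input $\varepsilon$, the error bound $E$ and a failure probability $\delta\le1/4$. Put $\Lambda=\log(1/(\varepsilon\delta))$. At level $l=0,1,\dots$, the *cells* are the closed dyadic cubes of side $u_l=2^{-l}$, and the working precision is $\tau_l=C_0u_l^\nu$. At level $0$, the single cell $\mathcal X$ is *active*.

Each level has three components: local measurement, transfer through preferences, and elimination. The constants $C_0$ and $C_1$ are fixed in Appendix B.

### 3.1 Local Measurement

Let $\mathcal P$ be the space of polynomials of total degree less than $\nu+d/2$. On each cell $Q$, some $p_Q\in\mathcal P$ is within $\tau_l$ of $f$.

To *measure* $Q$, we evaluate $f$ at $\dim\mathcal P$ interpolation nodes in $Q$, repeating each evaluation $\lceil1+C\sigma^2\Lambda/\tau_l^2\rceil$ times. Interpolating the averages gives $\hat p_Q\in\mathcal P$.

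### 3.2 Transfer Through Preferences

Suppose a batch of cells has been measured, and let $Q$ be another cell. Consider a labeled pair with one point $x\in Q$ and the other point $y$ in a cell $Q'$ of the batch. The pair *contradicts* $p\in\mathcal P$ if

$$
\begin{aligned}
&\text{it claims } f(x)\le f(y) \text{ and } p(x)>\hat p_{Q'}(y)+2\tau_l,\quad\text{or}\\
&\text{it claims } f(x)\ge f(y) \text{ and } p(x)<\hat p_{Q'}(y)-2\tau_l .
\end{aligned}\tag{1}
$$

A polynomial is *plausible* for $Q$ if at most $E$ pairs contradict it. The batch *resolves* $Q$ if a plausible polynomial exists and any two plausible polynomials differ by at most $C_1\tau_l$ on $Q$. In that case, any one of them serves as the estimate on $Q$.

Let $\mathcal U$ initially be the set of active cells, and let $m=1$. We repeat the following round until $\mathcal U$ is empty, doubling $m$ after every $\lceil C\Lambda\rceil$ rounds.

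1. Measure a uniformly random batch of $\min\{m,|\mathcal U|\}$ cells of $\mathcal U$.
2. Remove from $\mathcal U$ the batch and all the cells it resolves.

### 3.3 Elimination

Every active cell now has a polynomial estimate. Put $\Delta_l=(C_1+1)\tau_l$. Let $v_l$ be the smallest estimated value, attained at $\hat x_l$. If $2\Delta_l\le\varepsilon$, we return $\hat x_l$ and call this last level $L$. Otherwise, a child of an active cell becomes active if the parent's estimate is at most $v_l+2\Delta_l$ somewhere on that child.

## 4 THEORETICAL ANALYSIS

We ask how many evaluations the data save, whether better access to the comparator saves more, and whether its accuracy must be known. The proofs are in Appendix C.

**Assumption 1.** The objective lies in the unit ball of the RKHS of a fixed Matérn kernel with smoothness $\nu>0$.

A general norm bound $B$ is handled by dividing $\varepsilon$ and $\sigma$ by $B$. Define

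$$w=\varepsilon^{1/\nu},\qquad r=\nu+\frac d2-2,\qquad T(\rho)=\alpha\rho\,w^{-2d}+\sqrt{\beta\rho}\;w^{-d}.$$

Here $w$ is the width of the narrowest admissible dip of depth $\varepsilon$. Roughly, $T(\rho)$ is the number of cells among which such a dip can be hidden when $f$ varies by $\rho\varepsilon$ across each of them. Three kinds of landscape compete to be the hardest:

$$
\begin{aligned}
K_{\rm flat}&=\min\{w^{-d},\ T(1)\},\\
K_{\rm face}&=\min\{w^{1-d},\ T(w^{1-\nu})\}&&(\nu>1),\\
K_{\rm valley}&=\max_{1\le V\le1/w}\min\{Vw^{1-d},\ T(w^{2-\nu}V^{-r})\}&&(\nu>2).
\end{aligned}\tag{2}
$$

Let $K$ be the largest of those defined for the given $\nu$. Put $\theta=(1-1/\nu)_+\min\{\nu,d-1\}$.

**Theorem 1.** *Under Assumption 1, for all $M,E,Z$ and all $\sigma\ge0$,*

$$N^\star(\varepsilon)\le C\log^6(1/\varepsilon)\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)(1+K).\tag{3}$$

*If $K\ge Cw^{-\theta}\log(1/\varepsilon)$, then also*

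$$N^\star(\varepsilon)\ge\frac{c}{\log(1/\varepsilon)}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)K.\tag{4}$$

*Moreover, $N^\star(\varepsilon)\ge c(1+\sigma^2/\varepsilon^2)K_{\rm flat}$ whenever $K_{\rm flat}\ge C$.*

The threshold $w^{-\theta}$ equals $1$ if $\nu\le1$ or $d=1$, and it is always below $1/\varepsilon$. The bounds therefore match throughout the range in which the curse of dimensionality remains. We draw three consequences.

**The benefit has a finite horizon.** If $\alpha\ge w^d$, then $K=w^{-d}$, which is the rate without preferences. A fixed error rate thus stops helping, in the worst case, at a budget of about $\alpha^{-1}(1+\sigma^2\alpha^{-2\nu/d})$. Conversely, if $\alpha\le w^{d+\gamma}$ and $\beta\le w^\gamma$ for some $\gamma>0$, the saving is polynomial in $1/\varepsilon$.

**One error costs as much as $K$ abstentions.** Up to constants, the inequality $K\le T(\rho)$ says that $Kw^{2d}/\rho\le(1+E+Z/K)/M$. The harder the remaining problem, the more readily a comparator should abstain.

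**Smoothness changes the law.** Take $Z=0$, and write $\alpha=w^a$ and $K=w^{-\kappa}$. For $\nu>2$, Eq. (2) gives five regimes.

| Range of $a$ | Exponent $\kappa$ | Where the optimum hides |
|---|---|---|
| $a\le d$ | $d$ | anywhere |
| $d\le a\le d+\frac d{2r}$ | $2d-a$ | in a flat region |
| $d+\frac d{2r}\le a\le d+\nu-1$ | $d-\frac{a-d/2}{r+1}$ | in parallel valleys |
| $d+\nu-1\le a\le d+\nu$ | $d-1$ | on a whole facet |
| $a\ge d+\nu$ | $2d+\nu-1-a$ | on part of a face |

For $1<\nu\le2$, the third row disappears and the plateau starts at $a=d+1$. For $\nu\le1$, the second row continues for all $a\ge d$. The lower bound applies whenever $\kappa>\theta$. For $d\ge2$, this includes the first four rows and an initial part of the fifth.

The upper bound follows from a guarantee for each individual objective. Call a level-$l$ cell *near-optimal* if $\min_Qf\le f^\star+C_2\tau_l$, where $C_2=2^{\nu+2}(C_1+1)$. Its *steepness* is the least $\rho\in\{1,2,4,\dots\}$ with $\operatorname{osc}_Qf<8\rho\tau_l$. Let $n_l(\rho)$ count the near-optimal cells of steepness $\rho$, and let $T_l$ be $T$ with $u_l$ in place of $w$.

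**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$, the algorithm returns an $\varepsilon$-optimal point using at most*

$$C\Lambda^2\sum_{l=0}^L\Big(1+\frac{\sigma^2}{\tau_l^2}\Big)\sum_\rho\min\{n_l(\rho),\ 1+\Lambda T_l(\rho)\}\tag{5}$$

*evaluations.*

Ordinary elimination pays for every near-optimal cell. The preferences cap this payment separately at each steepness.

A comparison program can also be run on pairs of the learner's choice. This does not improve the rate.

**Proposition 1.** *Replace the dataset by unlimited adaptive access to a measurable comparator $\mathcal X^2\to\{-1,0,1\}$. Suppose that, on a uniform pair, it is wrong with probability at most $\alpha\in(0,1]$ and abstains with probability at most $\beta$. Then Theorem 1 holds with these $\alpha,\beta$. The upper bound uses only $\lceil1/\alpha\rceil$ random pairs, all drawn before the first evaluation.*

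Finally, accuracy is usually measured only after the experiment. The learner does not need it in advance.

**Proposition 2.** *Let $E\le M$ and $G=1+\lceil\log_2(M+1)\rceil$. There is a learner that is given $\varepsilon$ and a budget $N$, but neither $E$ nor $Z$, and returns a $2\varepsilon$-optimal point with probability at least $3/4$ whenever*

$$N\ge CG^2\log^6(1/\varepsilon)(1+\sigma^2/\varepsilon^2)(1+K).$$

Since $K\le w^{-d}$, this learner retains the preference-free rate, up to logarithms, however misleading the labels are.

## 5 CONCLUSION

The size, accuracy and coverage of a preference dataset determine its worst-case value through Eq. (2). One algorithm attains this value by transferring local measurements through the comparisons. The results support random elicitation before optimization, favor abstention over guessing, and show that a fixed error rate guarantees a benefit only at limited budgets.

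**Limitations.** We do not determine the exact complexity when $K<Cw^{-\theta}\log(1/\varepsilon)$. The constants grow rapidly with $d$, and the algorithm has not been tested empirically. The rates are worst-case. Errors with further structure, such as independent noise, can be much less harmful, so the lower bounds do not conflict with observed gains at modest accuracy.

## A RELATED WORK

**Optimization with comparisons and evaluations.** The closest optimization guarantee is that of Xu et al. (2020a). Their comparisons follow a stochastic model for a function whose optimality gaps are uniformly close to those of the objective. They use the comparisons to restrict GP-UCB to a smaller region. A bound on pairwise accuracy supplies no such model. Haltia et al. (2026) and Han et al. (2026) combine elicited comparisons with evaluations in Gaussian-process surrogates. Yuan et al. (2026) and Anonymous (2027) analyze LLM guidance through RKHS alignment. We take the data model from the last of these papers and obtain two-sided bounds from label counts alone.

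**Imperfect rankings as advice.** Xu et al. (2020b) study regression given a ranking with bounded Kendall error, which is the closest error measure to ours. Their loss is mean squared error, which is insensitive to a narrow optimum. Bai & Coester (2023) use unreliable comparisons to save reliable ones in sorting. The recent work arXiv:2612.46213 treats finitely many unstructured arms, with guarantees that depend on the advised position of the best arm.

**Techniques.** Elimination with local polynomials is used by Wang et al. (2018). Our sampling rounds and their leave-one-out analysis follow Clarkson (1995) and Kane et al. (2017). Lemma 3 uses Glaeser's (1963) observation that curvature controls slope near a minimum, and an energy count in the style of Birman & Solomyak (1967). Hidden bumps are the standard lower-bound device (Bull, 2011; Scarlett et al., 2017). The new ingredients are the conflict count in Lemma 2, its combination with the steepness bounds, and the landscapes that attain them.

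## B TECHNICAL DETAILS OF THE METHOD

We use three standard facts.

**(F1)** The Matérn RKHS on $\mathcal X$ consists of the restrictions of functions in $H^{\nu+d/2}(\mathbb R^d)$, with equivalent norms (Wendland, 2005, Chapter 10). We fix an extension of $f$ with Sobolev norm at most $C$.

**(F2)** Let $R\subset\mathbb R^n$ be a cube of side $u$, let $t>n/2$, and let $g\in H^t(R)$. There is a polynomial $p$ of degree less than $t$ such that

$$\|\partial^\gamma(g-p)\|_R\le Cu^{t-n/2-|\gamma|}\,|g|_{H^t(R)}\qquad\text{for all }|\gamma|<t-n/2 .$$

This is the Bramble–Hilbert lemma, including fractional orders (Dupont & Scott, 1980), followed by Sobolev embedding and scaling. The squared seminorm $|g|^2_{H^t}$ is superadditive over disjoint sets. On $\mathbb R^n$, it is comparable to $\int|\omega|^{2t}|\hat g(\omega)|^2d\omega$.

**(F3)** Norms on $\mathcal P$ are equivalent. By scaling, for $p\in\mathcal P$ and a cube $R$ of side $u$,

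$$\|\partial_ip\|_R\le Cu^{-1}\operatorname{osc}_Rp,\qquad \|p\|_{3R}\le C\|p\|_R,$$

where $3R$ is the concentric cube of side $3u$. Interpolation at the scaled copy of a fixed unisolvent set is bounded in supremum norm, uniformly in $R$.

For each cube $R\subseteq\mathcal X$, fix the polynomial $p_R$ that (F2) gives for $f$. If every node average in a level-$l$ cell $Q$ has error at most $u_l^\nu$, then (F2) and (F3) give, for a suitable $C_0$,

$$\|f-p_Q\|_Q\le\tau_l,\qquad\|f-\hat p_Q\|_Q\le\tau_l.\tag{6}$$

**Lemma 1 (A common subcube).** *There are an integer $b\ge2$ and $c_*>0$ with the following property. Divide any cube $Q$ into $b^d$ equal subcubes. For any $q_1,q_2\in\mathcal P$, there is a subcube on which $|q_i|\ge c_*\|q_i\|_Q$ everywhere, for both $i=1,2$.*

*Proof.* A zero polynomial imposes no condition, so we may scale to the unit cube and assume $\|q_1\|_Q=\|q_2\|_Q=1$. A product of nonzero polynomials is nonzero. Compactness therefore gives $\|q_1q_2\|_Q\ge2c_*$ for some $c_*>0$. At a maximizer of $|q_1q_2|$, both factors have modulus at least $2c_*$. Both are $C$-Lipschitz by (F3), so the subcube containing this point works when $b$ is large. ∎

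We set $C_1=10/c_*$.

## C PROOFS FOR SECTION 4

We first analyze the algorithm, then maximize its cost over objectives, and then construct matching instances. There are at most $C\Lambda$ levels. Since $f$ is bounded, at most $C\Lambda$ steepness values occur at each level. Almost surely, no sampled point lies on a cell boundary.

### C.1 Proof of Theorem 2

Fix a level and write $u=u_l$ and $\tau=\tau_l$. Say that a pair *strongly contradicts* $p$ if Eq. (1) holds with $p_{Q'}$ in place of $\hat p_{Q'}$ and $4\tau$ in place of $2\tau$.

Let $\mathcal S$ be a set of cells. Call $Q\in\mathcal S$ *loose in $\mathcal S$* if there is a *witness* $p\in\mathcal P$ such that:

- $\|p-p_Q\|_Q>C_1\tau/2$, and
- at most $E$ pairs between $Q$ and the other cells of $\mathcal S$ strongly contradict $p$.

This notion does not depend on the evaluation noise or on the learner's random choices.

**Lemma 2 (Few cells are loose).** *With probability at least $1-\delta/3$ over the pairs, the following holds for every level, every steepness $\rho$ and every labeling with at most $Z$ abstentions. In every set $\mathcal S$ of near-optimal cells, at most $C(1+\Lambda T_l(\rho))$ cells of steepness $\rho$ are loose.*

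*Proof.* Put $J=\lceil C_3(1+\Lambda T_l(\rho))\rceil$, where $C_3$ is large.

*Step 1: many pairs have nearly equal values.* Let $Q$ be near-optimal with steepness $\rho$. Call one of its $b^d$ subcubes *regular* if either $\rho=1$, or some coordinate $i$ satisfies $|\partial_ip_Q|\ge c_*\rho\tau/(du)$ throughout the subcube.

Take regular subcubes $A_1,\dots,A_J$ of distinct such cells $Q_1,\dots,Q_J$, and define $g=p_{Q_j}$ on $A_j$. Divide the real line into bins $[h\tau,(h+1)\tau)$. By Eq. (6), all values of $g$ lie in $[f^\star-\tau,\ f^\star+(C_2+8\rho+1)\tau]$. They therefore occupy at most $C\rho$ bins.

Let $a_{jh}$ be the volume of the part of $A_j$ that $g$ maps into bin $h$. Then

$$\sum_ha_{jh}=(u/b)^d,\qquad a_{jh}\le Cu^d/\rho .$$

The second bound is trivial for $\rho=1$. Otherwise, regularity implies that each line in direction $i$ meets this part in length at most $Cu/\rho$.

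Let $\mathcal C$ be the set of pairs $(x,y)\in A_i\times A_j$, with $i\ne j$, whose $g$-values share a bin. By Cauchy–Schwarz, and because $J\ge C_3$,

$$\operatorname{vol}(\mathcal C)=\sum_h\Big(\sum_ja_{jh}\Big)^2-\sum_{j,h}a_{jh}^2\ \ge\ (cJ^2-CJ)\frac{u^{2d}}\rho\ \ge\ c'\frac{J^2u^{2d}}\rho .$$

The two terms of $T_l(\rho)$ now give

$$M\operatorname{vol}(\mathcal C)\ge c'\max\{C_3J(E+1)\Lambda,\ C_3^2Z\}.\tag{7}$$

*Step 2: the sample contains such pairs.* Given $f$, the set $\mathcal C$ is determined by the $J$ subcubes. There are at most $(b/u)^{dJ}\le e^{CJ\Lambda}$ choices. For each choice, Chernoff's bound shows that fewer than $M\operatorname{vol}(\mathcal C)/2$ sampled pairs fall in $\mathcal C$ with probability at most $\exp(-M\operatorname{vol}(\mathcal C)/8)$.

Take $C_3$ large in Eq. (7), and apply a union bound over choices, levels and steepness values. With probability at least $1-\delta/3$, every such $\mathcal C$ contains more than $JE+Z$ sampled pairs. We work on this event.

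*Step 3: witnesses conflict.* Suppose $2J$ cells $Q_j$ of steepness $\rho$ are loose in $\mathcal S$, with witnesses $p_j$. If $\rho\ge2$, then $\operatorname{osc}_{Q_j}p_{Q_j}\ge4\rho\tau-2\tau\ge\rho\tau$. Hence some partial derivative of $p_{Q_j}$ has supremum norm at least $\rho\tau/(du)$.

Apply Lemma 1 to this derivative and to $p_j-p_{Q_j}$, or only to the latter when $\rho=1$. We obtain a regular subcube $A_j$ on which $|p_j-p_{Q_j}|>5\tau$. The difference has constant sign on $A_j$, so we may keep $J$ cells with the same sign. Assume it is negative, the other case being symmetric.

For $(x,y)\in\mathcal C$ with $x\in A_i$ and $y\in A_j$, we have $|g(x)-g(y)|<\tau$. Therefore

$$p_i(x)<p_{Q_j}(y)-4\tau\qquad\text{and}\qquad p_j(y)<p_{Q_i}(x)-4\tau .$$

The claim $f(x)\ge f(y)$ strongly contradicts $p_i$, and the claim $f(x)\le f(y)$ strongly contradicts $p_j$. So every sampled pair in $\mathcal C$ is an abstention or strongly contradicts one of the $J$ witnesses. There are at most $JE+Z$ such pairs, contrary to Step 2. ∎

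*Proof of Theorem 2.* Each cell is measured at most once, so we may draw the noise for all cells in advance. There are at most $C\varepsilon^{-d/\nu}$ cells. Gaussian tail bounds give Eq. (6) for all of them with probability at least $1-\delta/3$. Condition on pairs, labels and noise for which Eq. (6) and Lemma 2 hold.

*Correctness.* By Eq. (6), every pair that contradicts $p_Q$ carries a false claim. Thus $p_Q$ is plausible, and every estimate is within $\Delta_l$ of $f$ on its cell.

Suppose a minimizer $x^\star$ lies in an active cell, as it does at level $0$. Then $|v_l-f^\star|\le\Delta_l$, so $f(\hat x_l)\le f^\star+2\Delta_l$. The estimate at $x^\star$ is at most $v_l+2\Delta_l$, so a child containing $x^\star$ becomes active. Every active child contains a point of value at most $f^\star+4\Delta_l=f^\star+C_2\tau_{l+1}$. By induction, all active cells are near-optimal and the output is $\varepsilon$-optimal.

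*Cost.* Let $k_l\ge1$ be the inner sum in Eq. (5). By Lemma 2, every set of active cells has at most $Ck_l$ loose members.

Since $\|\hat p_{Q'}-p_{Q'}\|_{Q'}\le2\tau_l$, a strong contradiction is also a contradiction. If a batch $\mathcal A$ fails to resolve $Q$, some plausible polynomial is more than $C_1\tau_l/2$ from $p_Q$. Hence $Q$ is loose in $\mathcal A\cup\{Q\}$.

Suppose $2Ck_l\le m<|\mathcal U|$. Draw the batch $\mathcal A$, and then draw $Q$ uniformly from $\mathcal U\setminus\mathcal A$. Given the set $\mathcal A\cup\{Q\}$, the cell $Q$ is uniform in it. It is therefore loose with probability at most $Ck_l/(m+1)\le1/2$. So each round with $m\ge2Ck_l$ at least halves $|\mathcal U|$ in conditional expectation.

After $\lceil C\Lambda\rceil$ such rounds, $\mathcal U$ is nonempty with probability at most $u_l^{-d}2^{-C\Lambda}$. The sum over levels is at most $\delta/3$. Outside this event, the doubling schedule measures at most $C\Lambda k_l$ cells at level $l$. Each costs at most $C\Lambda(1+\sigma^2/\tau_l^2)$ evaluations, which gives Eq. (5). ∎

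### C.2 Proof of Theorem 1: Upper Bound

From now on $\delta=1/10$, so $\Lambda$ is comparable to $\log(1/\varepsilon)$. Call a cell *interior* if it does not touch $\partial\mathcal X$.

**Lemma 3 (Steep near-optimal cells are rare).** *At a level with side $u$:*

1. *Every cell has steepness at most $C\Lambda u^{-(\nu-1)_+}$.*
2. *Every interior near-optimal cell has steepness at most $C\Lambda u^{-(\nu-2)_+}$.*
3. *If $\nu>2$ and $\rho\ge C$, at most $Cu^{1-d}\big(1+(\rho u^{\nu-2})^{-1/r}\big)$ interior near-optimal cells have steepness $\rho$.*

*Proof.* Let $R\subseteq\mathcal X$ be a cube of side $u$ or $3u$. Join it to $\mathcal X$ by a chain of at most $C\Lambda$ nested cubes whose sides at most double at each step. On a cube of side $t$ in this chain, consecutive approximating polynomials differ by at most $Ct^\nu$. By (F3), their derivatives of order $j$ differ by at most $Ct^{\nu-j}$. Since $p_{\mathcal X}$ is bounded, summing along the chain gives

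$$\|\partial^\gamma p_R\|_R\le C\Lambda u^{-(|\gamma|-\nu)_+},\qquad|\gamma|\in\{1,2\}.\tag{8}$$

The case $|\gamma|=1$, together with Eq. (6), proves part 1.

Now let $Q$ be interior and near-optimal, so that $3Q\subseteq\mathcal X$. Put $p=p_{3Q}$ and $D=\max_{i,j}\|\partial_i\partial_jp\|_{3Q}$. Choose $x_0\in Q$ with $f(x_0)\le f^\star+C_2\tau$. Then $p\ge p(x_0)-C\tau$ on $3Q$. Expanding $p(x_0\pm ue_i)$ about $x_0$ gives $u|\partial_ip(x_0)|\le C\tau+u^2D$. It follows that $\operatorname{osc}_Qf\le C(\tau+u^2D)$. Thus, for steepness $\rho\ge C$,

$$D\ge c\rho u^{\nu-2}.\tag{9}$$

Eqs. (8) and (9) prove part 2.

For part 3, Eq. (9), (F3) and Lemma 1 give indices $i,j$ and a subcube of $Q$ on which

$$|\partial_i\partial_jp|\ge c\rho u^{\nu-2},\qquad|\partial_ip|\le C\rho u^{\nu-1}.$$

Because $\nu>2$, the function $f$ is $C^2$ and (F2) controls two derivatives. For large $\rho$, the same bounds therefore hold for $f$, with other constants. So, with $\lambda=c\rho u^{\nu-2}$, each cell being counted has volume at least $(u/b)^d$ inside one of the sets

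$$G_{ij}=\{x\in\mathcal X:\ |\partial_if(x)|\le C\lambda u,\ \ |\partial_i\partial_jf(x)|\ge\lambda\}.$$

It suffices to prove that $\operatorname{vol}(G_{ij})\le Cu(1+\lambda^{-1/r})$.

Fix a line in direction $j$, and let $g$ be the restriction of $\partial_if$ to it. Consider the components of $\{t\in[0,1]:|g'(t)|>\lambda/2\}$ that contain a point with $|g'|\ge\lambda$. Their number $n$ is finite by uniform continuity. On each of them, $g$ is monotone with $|g'|>\lambda/2$. Hence the line meets $G_{ij}$ in length at most $Cun$.

To bound $n$, put $m=\lceil r\rceil+1$. Form $n'=\lfloor n/m\rfloor$ disjoint intervals, each containing $m$ consecutive components. Between consecutive components there is a point with $|g'|\le\lambda/2$. If a polynomial $q$ satisfied $\|q-g'\|_I<\lambda/4$ on one of these intervals $I$, then $q^2-(3\lambda/4)^2$ would change sign at least $2(m-1)\ge2r$ times. This is impossible when $\deg q<r$. Since $r>1/2$, (F2) gives

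$$\lambda/4\le C|I|^{r-1/2}\,|g'|_{H^r(I)}.$$

If $n'\ge1$, at least half of the intervals have length at most $2/n'$. Superadditivity then gives $|g'|^2_{H^r(\mathbb R)}\ge c\lambda^2(n')^{2r}$. In all cases,

$$n\le C\Big(1+\big(|g'|_{H^r(\mathbb R)}/\lambda\big)^{1/r}\Big).$$

By Plancherel's theorem, the integral of $|g'|^2_{H^r(\mathbb R)}$ over parallel lines is at most $C\|f\|^2_{H^{r+2}}\le C$. As $1/r<2$, Jensen's inequality bounds the integral of $n$ over the lines through $\mathcal X$ by $C(1+\lambda^{-1/r})$. ∎

*Proof of Eq. (3).* Let $K(u)$ denote $K$ with $u$ in place of $w$. By Eq. (2), $K(u)$ is nonincreasing in $u$, and it changes by at most a constant factor when $u$ does. Since $u_l\ge cw$, we have $K(u_l)\le CK$.

We claim that $\min\{n_l(\rho),T_l(\rho)\}\le C\Lambda K(u)$, where $u=u_l$. We use the fact that $T_l(t\rho)\le tT_l(\rho)$ for $t\ge1$.

- If $\rho\le C\Lambda$, the claim follows from $n_l(\rho)\le u^{-d}$ and the term $K_{\rm flat}$. Larger $\rho$ occur only when $\nu>1$, and for these we count boundary and interior cells separately.
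- At most $Cu^{1-d}$ cells touch the boundary, and they have $\rho\le C\Lambda u^{1-\nu}$. The term $K_{\rm face}$ covers them.
- Interior cells with $\rho>C\Lambda$ occur only when $\nu>2$. Put $V=\max\{1,(\rho u^{\nu-2})^{-1/r}\}$, which lies in $[1,1/u]$. By Lemma 3, there are at most $CVu^{1-d}$ such cells, and $\rho\le C\Lambda u^{2-\nu}V^{-r}$. The term $K_{\rm valley}$ covers them.

Each minimum in Eq. (5) is thus at most $C\Lambda^2(1+K)$. There are at most $C\Lambda^2$ of them, and $\tau_l\ge c\varepsilon$. Stopping the algorithm if it exceeds the resulting budget proves Eq. (3). ∎

### C.3 Proof of Theorem 1: Lower Bound

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $(-1/2,1/2)^d$, with $\psi(0)=1$. By (F1) and scaling, $2\varepsilon\psi((\cdot-z)/u)$ has RKHS norm at most $C\varepsilon u^{-\nu}$ for $u\le1$. In this subsection $u=C_4w$, where $C_4\ge1$ makes this norm at most $1/2$.

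A *landscape* consists of:

- a function $f_0\ge0$ on $\mathcal X$ with norm at most $1/2$;
- a measurable total order $\prec$ on $\mathcal X$ along which $f_0$ is nondecreasing;
- zeros $z_1,\dots,z_J\in\mathcal X$ of $f_0$ that are the centers of disjoint open cubes $Q_j$ of side $u$.

Unless stated otherwise, we order by $f_0$ and break ties lexicographically. The objectives $f_j=f_0-2\varepsilon\psi((\cdot-z_j)/u)$ satisfy Assumption 1, and every $\varepsilon$-optimal point of $f_j$ lies in $Q_j$.

Let $D_j$ be the set of pairs whose label under $\prec$ is false for $f_j$, and put $\eta=\max_j\operatorname{vol}(D_j)$. If $x\prec y$ and $f_j(x)>f_j(y)$, then $y\in Q_j$ and $f_0(x)>f_0(y)-2\varepsilon$. Hence

$$\operatorname{vol}(D_j)\le2\operatorname{vol}\{(x,y)\in\mathcal X^2:\ y\in Q_j,\ x\prec y,\ f_0(x)>f_0(y)-2\varepsilon\}.\tag{10}$$

**Lemma 4 (Hiding the optimum).** *Suppose $J\ge8$, and either $\eta\le\alpha/8$ or $J\eta\le\beta/8$. Then $N^\star(\varepsilon)\ge J(1+\sigma^2/\varepsilon^2)/8$.*

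*Proof.* We define a labeling rule that does not depend on $j$. In the first case, it labels every pair by $\prec$. In the second, it abstains on $\bigcup_jD_j$ and uses $\prec$ elsewhere. By Markov's inequality, for each $f_j$ this rule respects the adversary's limits with probability at least $7/8$. The adversary uses it when allowed, and answers truthfully otherwise.

Consider a learner with budget $N$. For $0\le j\le J$, let $P_j$ be the law of its run with objective $f_j$ and the common labeling rule. Let $N_j$ count its evaluations in $Q_j$.

The runs under $P_0$ and $P_j$ can be coupled until the first such evaluation. When $\sigma>0$, the chain rule also gives $\mathrm{KL}(P_0\|P_j)\le2\varepsilon^2\mathbb E_0N_j/\sigma^2$. With Pinsker's inequality,

$$\mathrm{TV}(P_0,P_j)\le\min\{\mathbb E_0N_j,\ (\varepsilon/\sigma)\sqrt{\mathbb E_0N_j}\},$$

where the second term is omitted if $\sigma=0$. The cubes are disjoint. The success probability averaged over $1\le j\le J$ is therefore at most

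$$\frac18+\frac1J+\min\Big\{\frac NJ,\ \frac\varepsilon\sigma\sqrt{\frac NJ}\Big\}.$$

For this to reach $3/4$, we need both $N\ge J/2$ and $N\ge J\sigma^2/(4\varepsilon^2)$. ∎

By the definition of $T$, one of the two conditions on $\eta$ holds whenever, for some $\rho>0$,

$$\eta\le CJw^{2d}/\rho\qquad\text{and}\qquad J\le cT(\rho),\tag{11}$$

with $c$ small in terms of $C$. We give three landscapes satisfying Eq. (11).

**A flat region.** Take $f_0=0$ and $J=\lfloor cK_{\rm flat}\rfloor$ disjoint cubes in $\mathcal X$. Let $\prec$ place their union before its complement. Eq. (10) gives $\eta\le2Ju^{2d}$, so Eq. (11) holds with $\rho=1$. This proves the last assertion of Theorem 1.

**Part of a face ($\nu>1$, $d\ge2$).** Let $1\le m\le d-1$ and $w^{1/\nu}\le R\le1$. Then $u\le R$ for small $\varepsilon$. Let $\chi$ be a product of smooth even cutoffs, one per coordinate, each equal to $1$ on $[0,1]$, nonincreasing on $[1,2]$ and zero beyond $2$. Set

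$$f_0(x)=c\Big(x_{m+1}+\dots+x_d+du\big(1-\chi(x/R)\big)\Big).$$

Its norm is at most $cC(1+uR^{-\nu})$, which is at most $1/2$ for small $c$. It vanishes on $[0,R]^m\times\{0\}^{d-m}$. Center $J=\lfloor R/u\rfloor^m$ disjoint cubes on this patch, with their first $m$ coordinates inside $[0,R]$.

For $y\in Q_j\cap\mathcal X$, we have $f_0(y)<cdu$. Every $x\prec y$ therefore lies in $[0,2R]^m\times[0,du]^{d-m}$. Also $\partial_df_0\ge c$ on $\mathcal X$. Once the other coordinates are fixed, the conditions in Eq. (10) thus confine $x_d$ to an interval of length $C\varepsilon$. Consequently,

$$\eta\le Cu^d\,R^mu^{d-m-1}\varepsilon\le CJw^{2d}/w^{1-\nu}.$$

As $R$ varies, $(R/w)^m$ covers $[w^{-m(1-1/\nu)},w^{-m}]$. The intervals for $m$ and $m+1$ meet when $m\ge\nu-1$. So the values $\min\{\lceil\nu\rceil-1,d-1\}\le m\le d-1$ together cover $[w^{-\theta},w^{1-d}]$.

If $K_{\rm face}\ge Cw^{-\theta}$, we can therefore make $(R/w)^m$ a small constant multiple of $K_{\rm face}$. Then $J$ is comparable to $K_{\rm face}$, and Eq. (11) holds with $\rho=w^{1-\nu}$.

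**Parallel valleys ($\nu>2$).** For an integer $1\le V\le1/(2u)$, set

$$f_0(x)=cV^{-(r+2)}\cos^2(\pi Vx_1).$$

Since $r+2=\nu+d/2$, its norm is at most $1/2$ for small $c$. Center $J=V\lfloor1/u\rfloor^{d-1}$ disjoint cubes on its $V$ zero hyperplanes.

Take a pair as in Eq. (10). Let $s$ and $t$ be the distances from $x$ and $y$ to their nearest zero hyperplanes. Then $s\le t\le u/2$, and

$$2\varepsilon>f_0(y)-f_0(x)=cV^{-(r+2)}\sin\big(\pi V(t-s)\big)\sin\big(\pi V(t+s)\big)\ge c'V^{-r}(t-s)t .$$

Given $y$, the possible $x$ thus have volume at most $2V\min\{t,C\varepsilon V^r/t\}$. Integrating over $y\in Q_j$ gives

$$\eta\le C\Lambda u^{d-1}V^{r+1}\varepsilon\le CJw^{2d}/\rho,\qquad\text{where }\rho=w^{2-\nu}V^{-r}/\Lambda .$$

Suppose $K_{\rm valley}\ge C_5\Lambda w^{1-d}$, where $C_5$ is large. Choose $V=\lfloor cK_{\rm valley}w^{d-1}/\Lambda\rfloor$. Then $8\le V\le1/(2u)$, and $V$ is at most the maximizer in Eq. (2). The latter fact gives $T(\rho)\ge K_{\rm valley}/\Lambda$. So Eq. (11) holds with $J$ comparable to $K_{\rm valley}/\Lambda$.

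*Proof of Eq. (4).* If $K=K_{\rm flat}$, use the first landscape. If $K=K_{\rm valley}\ge C_5\Lambda w^{1-d}$, use the third.

In the remaining cases, $K_{\rm face}\ge K/(C_5\Lambda)$, because $K_{\rm valley}\le T(w^{1-\nu})$ whenever it is defined. The hypothesis on $K$ then gives $K_{\rm face}\ge Cw^{-\theta}$ with $C$ large. This forces $d\ge2$, so the second landscape applies. In every case, Lemma 4 gives Eq. (4). ∎

### C.4 Proof of Proposition 1

For the upper bound, draw $M=\lceil1/\alpha\rceil$ pairs, and set $E=\lfloor20\alpha M\rfloor$ and $Z=\lfloor20\beta M\rfloor$. By Markov's inequality, both limits hold with probability at least $9/10$. On that event, the labels agree with those of an admissible adversary who answers truthfully otherwise. Since $(E+1)/M\le21\alpha$ and $Z/M\le20\beta$, the value of $K$ grows by at most a factor of $21$. With $\delta=1/10$, the algorithm succeeds within the budget in Eq. (3) with probability at least $4/5$.

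For the lower bounds, the common labeling rule in Lemma 4 is an admissible comparator for every $f_j$. It does not depend on $j$, so revealing it entirely leaves the proof unchanged. ∎

### C.5 Proof of Proposition 2

For $i=0,\dots,G-1$, run the algorithm with error bound $2^i-1$ and $\delta=1/10$. Allow each run $\lfloor N/(2G)\rfloor$ evaluations, and let an unfinished run return an arbitrary point. The algorithm never uses $Z$.

One guess $\hat E$ satisfies $E\le\hat E$ and $\hat E+1\le2(E+1)$. By Appendix C.2, that run finishes and returns an $\varepsilon$-optimal point with probability at least $9/10$.

Now evaluate each of the $G$ outputs $\lfloor N/(2G)\rfloor$ times, and return the one with the smallest average. This number of repetitions is at least $CG(1+\sigma^2/\varepsilon^2)$, so all averages are within $\varepsilon/2$ of their means with probability at least $9/10$. On both events, the returned point is $2\varepsilon$-optimal. ∎
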